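# Hiding Clients at the Price of Hiding Samples: Optimal Hierarchical Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated data have two levels: each client has a distribution, and its records are drawn from that distribution. Client-level differential privacy (DP) protects both by hiding the whole local dataset. This is expensive: a task that needs $N$ samples under sample-level DP can need about $N/\sqrt n$ clients with $n$ samples each. We study what it costs to protect the two levels directly. We require that every single record is hidden, and that every client is hidden from an attacker who knows its distribution and all other clients' data. This controls both within-client and unseen-client generalization. We prove that every sample-level private learner can be given this guarantee with $\tilde O(N/n+(N^2/n)^{1/3}+hN+1)$ clients, where the heterogeneity $h$ matters only for accuracy. At constant privacy parameters the bound is optimal up to logarithms. In particular, when clients are similar and outnumber their local samples, hiding a client's distribution costs no more than hiding one record, up to logarithms, for every task. For gradient aggregation we also give a polynomial-time protocol.

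## 1 Introduction

Private federated learning (FL) usually aims to hide whether a client took part in training. The standard tool is client-level DP (McMahan et al., 2018), and its worst-case price is known. A sample-level private algorithm on $N$ samples can be made client-level private with about $N/\sqrt n$ clients of size $n$ (Ghazi et al., 2023). Mean estimation needs that many (Agarwal et al., 2025; Lowy, 2026). A client with $n$ records is therefore worth only $\sqrt n$ of them.

Federated data are hierarchical, so a model can overfit to the clients' samples or to their distributions (Yuan et al., 2022). Anonymous (2026) bounds the two resulting generalization gaps for client-level DP-FL. That analysis replaces one sample for the within-client gap and an entire local dataset for the unseen-client gap.

The second replacement is stronger than the gap requires. The unseen-client gap evaluates the model on *fresh* samples from a client. It therefore depends on the client's distribution, with the training records averaged out. The same holds for user inference attacks, which detect a client from fresh samples (Kandpal et al., 2024). Sample-level DP does not stop such attacks, and client-level DP does. We ask which of the two sets the true price.

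In this work we determine that price for general learning tasks. We call an algorithm *hierarchically private* if it hides each record and each client's distribution. The worst-case numbers of clients are as follows, for identically distributed clients, constant $\epsilon$, and up to logarithms.

| What is hidden | Clients needed |
|---|---|
| Each record | $N/n$ |
| **Each record and each client's distribution (this work)** | $N/n+(N/\sqrt n)^{2/3}+1$ |
| Each client's entire dataset | $N/\sqrt n+1$ |

Our contributions are:

- We convert any sample-level private algorithm into a hierarchically private one (Theorem 1). Privacy holds for every client distribution. For $n\le\sqrt N$, the gain from local data is linear in $n$.
- We prove a matching lower bound for Gaussian mean estimation (Theorem 2), and show that the heterogeneity term is also necessary.
- We give a polynomial-time aggregation protocol under bounded gradient dissimilarity (Theorem 3). Its noise depends on the Frobenius norm of the gradient second-moment matrix, where client-level clipping pays for the trace.

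## 2 Related Work

**Client-Level Privacy.** Levy et al. (2021) obtained the $\sqrt n$ gain for mean estimation and convex optimization. Sharp results are now available for heavy-tailed data (Agarwal et al., 2025; Lowy, 2026) and discrete distributions (Kamath et al., 2026). Generic reductions were given for very large $n$ by Ghazi et al. (2021) and Bun et al. (2023), and for all $n$ by Ghazi et al. (2023). The last is the closest earlier result. To our knowledge, its $N/\sqrt n$ is also the best previous general bound for the guarantee studied here.

**Hiding Distributions.** The threat model is that of Hartmann et al. (2023) and Kandpal et al. (2024). The latter also observe that attack success tracks overfitting to clients. Using the attacker's uncertainty about the data goes back to Bhaskar et al. (2011), Bassily et al. (2013) and the Pufferfish framework (Kifer & Machanavajjhala, 2014). Kawamoto & Murakami (2019) study local mechanisms that hide an input distribution. Our definition belongs to this family. Our contribution is its optimal cost when the hidden distribution is unrestricted.

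**Techniques.** We use propose-test-release (Dwork & Lei, 2009) with deletions, as Ghazi et al. (2023) do, and subsampling to make a one-sided guarantee two-sided (cf. Li et al., 2012). Our tests are relatives of collision and two-sample statistics (Goldreich & Ron, 2000; Chen & Qin, 2010). The lower bound is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), here with an attacker who never sees the target's records.

## 3 Problem Formulation

**FL Setup.** There are $M$ clients. Client $i$ has a distribution $P_i\sim\Pi$ and a dataset $\mathcal D_i\sim P_i^n$, independently across clients. We write $\mathcal D_{-u}$ for the data of all clients but $u$, and $\varnothing$ for an absent client. For a function $f$, let $Pf=\mathbb E_{z\sim P}f(z)$. The $L^t$ norm of a random variable is $\|\cdot\|_t$.

**Generalization Error.** For a loss $\phi(\theta;z)\in[0,B]$, let $\hat\Phi_i(\theta)$ be its average on $\mathcal D_i$, let $\Phi_i(\theta)=P_i\phi(\theta;\cdot)$, and let $\Phi_\Pi(\theta)=\mathbb E_{P\sim\Pi}P\phi(\theta;\cdot)$. The unseen-client and within-client gaps are
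$$\mathrm{Gen_c}=\frac1M\sum_i\mathbb E[\Phi_\Pi(\theta)-\Phi_i(\theta)],\qquad \mathrm{Gen_s}=\frac1M\sum_i\mathbb E[\Phi_i(\theta)-\hat\Phi_i(\theta)].$$

**Privacy.** We work in the central model. Write $Q\approx_{\epsilon,\delta}Q'$ if $Q(E)\le e^\epsilon Q'(E)+\delta$ and $Q'(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. An algorithm may return $\bot$, which stands for a fixed default model.

## 4 Hierarchical Privacy Analysis

**Definition 1 (Hierarchical Privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-hierarchically private if both of the following hold.

- **(S)** $\mathcal M(\mathcal D)\approx_{\epsilon,\delta}\mathcal M(\mathcal D')$ whenever $\mathcal D$ and $\mathcal D'$ differ in one sample.
- **(C)** For every client $u$, every fixed $\mathcal D_{-u}$ and every distribution $P$,
$$\mathcal M(\mathcal D_{-u},\mathcal D_u)\approx_{\epsilon,\delta}\mathcal M(\mathcal D_{-u},\varnothing),$$
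where the law on the left includes the randomness of $\mathcal D_u\sim P^n$.

Client-level DP implies both conditions, up to constant factors in $\epsilon$ and $\delta$. Condition (S) does not imply (C): a client whose distribution is a point mass can move a sum by $n$ times the sample sensitivity.

**Lemma 1 (Consequences of Hierarchical Privacy).** *If $\mathcal M$ is $(\epsilon,\delta)$-hierarchically private, then*
$$|\mathrm{Gen_c}|\le2B(\epsilon+\delta),\qquad|\mathrm{Gen_s}|\le B(\epsilon+\delta).$$
*Moreover, if $j$ records of client $u$ are fixed to arbitrary values and the rest are drawn from $P$, then (C) holds with parameters $((j+1)\epsilon,(j+1)e^{j\epsilon}\delta)$.*

See Appendix B for the proof. A client is thus hidden from an attacker who has unlimited fresh samples from it, a few of its actual records, and everyone else's data. It need not be hidden from an attacker who already holds many of its records.

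The main theorem uses two assumptions.

**Assumption 1.** The base algorithm $\mathcal A$ takes $N$ samples, has a countable output space $\Theta$, and is $(1,\delta_0)$-DP under replacement of one sample.

**Assumption 2.** The client distributions satisfy $\mathrm{TV}(P_i,P_j)\le h$ for all $i,j$.

No smoothness or convexity is assumed, and $\mathcal A$ may output a whole training transcript. Assumption 2 is used only for accuracy.

**Theorem 1 (From Sample-Level to Hierarchical Privacy).** *There is an absolute constant $K$ with the following property. Let $\epsilon,\delta,\gamma\in(0,\frac12)$ and $\lambda=\log\frac{Mn}{\epsilon\delta\gamma}$. Suppose that Assumption 1 holds with $\delta_0\le e^{-K\lambda^3}$, and that*
$$M\ \ge\ \Big(\frac{\lambda}{\epsilon\gamma}\Big)^{K}\left(\frac Nn+\Big(\frac{N^2}{n}\Big)^{1/3}+hN+1\right).\tag{1}$$
*Then there is an algorithm $\mathcal M$ on $M$ clients such that:*

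1. *$\mathcal M$ is $(\epsilon,\delta)$-hierarchically private.*
2. *Under Assumption 2, except with probability $2\gamma$, $\mathcal M$ returns the output of $\mathcal A$ on $N$ samples whose distinct positions are drawn at random, independently of the data.*

*In particular, if all $P_i=P$, the output law is within total variation distance $2\gamma$ of that of $\mathcal A$ on $P^N$.*

Appendix A gives the algorithm and Appendix C the proof.

**Remark 1 (Idea of the proof).** One record can change the log-likelihood of an output by a constant, so $n$ typical records change it by about $\sqrt n$. Client-level DP pays for this fluctuation. For (C), it suffices that the *average* effect of one more record from $P$ is $O(1/n)$ on almost all outputs. A client cannot estimate this average that precisely for any one output. It can, however, test a moment of it over random outputs, using held-out records. Lemma 2 gives a test that is sound for every $P$. Lemma 4 shows that similar clients pass it, whatever $\mathcal A$ is.

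**Corollary 1 (Linear gain from local data).** *Fix constants $\epsilon,\gamma$ and a task on identically distributed clients. If an $(\epsilon,\delta_0)$-DP algorithm solves it with $N\ge n^2$ samples, for $\delta_0$ as above, then an $(\epsilon,\delta)$-hierarchically private algorithm solves it with $\tilde O(N/n)$ clients and additional failure probability $2\gamma$. Conversely, a hierarchically private solution with $M$ clients is an $(\epsilon,\delta)$-DP solution with $Mn$ samples.*

This follows because $(N^2/n)^{1/3}\le N/n$ when $n^2\le N$. So in this regime the two problems have the same sample complexity for each task, up to logarithms and the change in $\delta$. For larger $n$, the second term of (1) is unavoidable.

**Theorem 2 (Lower Bound).** *Let $\mathcal M$ satisfy (C) with $\epsilon\le1$ and $\delta\le1/(2\sqrt d)$. Suppose that for every $\mu\in\mathbb R^d$, when all clients sample from $\mathcal N(\mu,I_d)$, its output satisfies $\|\theta-\mu\|\le1$ with probability at least $2/3$. Then, for an absolute constant $c>0$,*
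$$M\ge c\left(\frac dn+\Big(\frac{d^2}{n}\Big)^{1/3}\right).$$

Appendix D contains the proof.

**Remark 2 (Optimality and separation).** This task has $N=\tilde O(d)$ (Karwa & Vadhan, 2018; Kamath et al., 2019), so Theorems 1 and 2 match for every $n$. Under client-level DP with small $\delta$, it needs $\tilde\Omega(d/\sqrt n)$ clients (Agarwal et al., 2025; Lowy, 2026). At $n=\sqrt d$, the requirement falls from $d^{3/4}$ clients to $d^{1/2}$.

**Remark 3 (The heterogeneity term).** Let client $i$ produce a vector $x_i\in\{\pm1\}^d$ with probability $h$, and $0$ otherwise, where the $x_i$ are i.i.d. The Gaussian mechanism on $N=\tilde O(\sqrt d/h)$ pooled samples estimates $\mathbb Ex_i$ to small constant $\ell_\infty$ error. For large $n$, it does so with polylogarithmically many clients. But (C) makes the output DP in $(x_1,\dots,x_M)$. For small $\delta$, this forces $M=\tilde\Omega(\sqrt d)=\tilde\Omega(hN)$ (Bun et al., 2014; Dwork et al., 2015). Hence the term $hN$ cannot be dropped from (1).

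Theorem 1 is information-theoretic. For gradient aggregation, the same test is efficient and runs locally, and the client distributions may even have disjoint supports. Let $g$ map samples to $\mathbb R^d$ with $\|g\|\le C$. A typical example is a clipped gradient minus a public centering vector.

**Theorem 3 (Efficient Aggregation).** *Let $\epsilon,\delta\in(0,\frac12)$, $G,H\ge0$, and $n\ge K\log(Mn/\delta)/\epsilon$ for a large absolute constant $K$. Algorithm 2 runs in polynomial time and is $(\epsilon,\delta)$-hierarchically private. Suppose that $\|P_ig\|\le G$ and $\|P_i\,gg^\top\|_F\le H$ for all $i$. Then, conditional on an event of probability at least $1-\delta$, its output is an unbiased estimate of $\frac1M\sum_iP_ig$ with mean squared error*
$$\tilde O\left(\frac{G^2+C^2/n}{M}+\frac{d}{\epsilon^2M^2}\Big(G^2+\frac{H}{\epsilon n}+\frac{C^2}{\epsilon^2n^2}\Big)\right).$$

The proof is in Appendix E.

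**Remark 4 (Comparison with client-level clipping).** When the per-sample variance is of order $C^2$, clipping client averages puts $G^2+C^2/n$ in the inner bracket. If gradients spread evenly over $d$ directions, then $H\approx C^2/\sqrt d$. At constant $\epsilon$, the term $C^2/n$ then shrinks by a factor of about $\min\{n,\sqrt d\}$. The privacy guarantee extends to multi-round training in which each client takes part once, since earlier rounds do not use the client and later rounds are post-processing.

## 5 Conclusion

We determined the worst-case number of clients needed to protect both levels of federated data, at constant $\epsilon$ and up to logarithms. Once the attacker is not assumed to hold the target's dataset, the $\sqrt n$ limit of client-level DP no longer applies.

The result has limits. Condition (C) treats a client's records as conditionally i.i.d., and we claim no composition theorem for separate releases on the same records. The general reduction is not computationally efficient, and it may return $\bot$ when Assumption 2 fails. We have not optimized its logarithmic factors or its dependence on $\epsilon$.

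## A Algorithmic Details

**The audit.** Fix an even integer $r\ge2$, an integer $b\ge1$ and a threshold $\tau\ge20r/b$. Let $f$ be a random function with $\sup_z\mathbb E|f(z)|^r\le1$, and let $f_\ell$ be a product of $2^\ell$ independent copies of $f$. Define
$$m_\ell(P)=\big(\mathbb E(Pf_\ell)^r\big)^{1/r}\le1,\qquad\tau_0=\tau,\qquad\tau_{\ell+1}=\frac{b\,\tau_\ell^2}{10r}.$$
Then $\tau_{\ell+1}\ge2\tau_\ell$ and $\tau_\ell\ge2^{2^\ell}/b$. Call level $\ell$ *active* if $\tau_\ell<1$. Active levels satisfy $2^\ell\le\log_2b$.

An *audit block* consists of $r$ groups of $b$ samples, with empirical measures $\hat P_1,\dots,\hat P_r$. It *rejects* if, at some active level,
$$U_\ell:=\mathbb E_{f_\ell}\prod_{i=1}^r\hat P_if_\ell\ >\ \tau_\ell^r/2.$$

**The score.** By shuffling its input, we may assume that $\mathcal A$ is symmetric. Write $p(\theta\mid\cdot)$ for its output probabilities.

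Given a pool $S=(z_1,\dots,z_s)$ with $s\ge N$, draw a uniform ordered tuple $X$ of $N$ distinct indices and run $\mathcal A$ on those samples. Let $F_S$ be the law of the output $\theta$. We identify $X$ with its samples, and write $X^z$ for the input whose last sample is replaced by $z$. Set
$$\zeta_{X,\theta}(z)=\frac12\left(\min\Big\{\frac{p(\theta\mid X^z)}{p(\theta\mid X)},3\Big\}-1\right)\in[-1,1],\qquad\xi_\theta(z)=\mathbb E[\zeta_{X,\theta}(z)\mid S,\theta].$$
An *audit at $S$* uses $f=\xi_\theta$ with $\theta\sim F_S$. Its moments are denoted by $m_\ell(S,P)$.

**Parameters.** Let $r$ be the least even integer above $K_0\lambda^2$, for a large absolute constant $K_0$. The constant $K$ of Theorem 1 is chosen after $K_0$. Put
$$\rho=\frac{\epsilon\gamma}{50},\quad k=\Big\lceil\log\frac3\delta\Big\rceil,\quad R=\Big\lceil\frac{2k}\rho\Big\rceil,\quad b=\Big\lfloor\frac n{2Rr}\Big\rfloor,\quad s_0=\frac{\rho^2Mn}{16},\quad\tau=\frac{s_0}{Nn}.$$
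Split each local dataset by position into $\lfloor n/2\rfloor$ ordered training samples and $R$ audit blocks. Each training sample and each audit block is a *unit*.

For a set $\omega$ of units, let $S(\omega)$ be its training samples. Call $\omega$ *bad* if one of the following holds for some client $u$.

- The other clients have fewer than $s_0$ training samples in $\omega$.
- For some training sample $z$ of $u$ in $\omega$, an audit block of $u$ in $\omega$ rejects at the pool obtained from $S(\omega)$ by removing $z$ and all later samples of $u$.

A *move* deletes one unit, or all units of one client. Let $\mathrm{depth}(\omega)$ be the least number of moves that makes $\omega$ bad, capped at $k$. Set $w(\omega)=e^{\mathrm{depth}(\omega)-k}$. This weight depends only on the data in $\omega$.

**Algorithm 1 (General reduction).**

1. Toss an independent $\rho$-coin for every client and every unit. Let $\omega$ contain the units whose own coin and client coin both succeed.
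2. If $|S(\omega)|<N$, return $\bot$.
3. With probability $(1-\gamma)w(\omega)$, return a draw from $F_{S(\omega)}$. Otherwise return $\bot$.

**Algorithm 2 (Audited aggregation).** This algorithm has its own parameters. Let $t=K_0\log(Mn/\delta)$, $n_1=\lfloor n/2\rfloor$, $r=2$, and
$$R=\lceil t/\epsilon\rceil,\quad b=\Big\lfloor\frac n{4R}\Big\rfloor,\quad\tau=K_0\Big(\frac GC+\frac1b+\frac{\sqrt{H/b}}C\Big),\quad\sigma=\frac{4nC\tau\sqrt t}\epsilon.$$
The audit uses $f(z)=\langle g(z),W\rangle/C$ with $W\sim\mathcal N(0,I_d)$. So $U_\ell$ is the average of $(\langle g(z),g(z')\rangle/C^2)^{2^\ell}$ over $z$ in the first group and $z'$ in the second.

1. Each client counts the number $J$ of its $R$ audit blocks that reject.
2. With probability $\frac12\min\{1,e^{-\epsilon(J-R/4)}\}$, it submits the sum of $g$ over its $n_1$ training samples. Otherwise, or if absent, it submits $0$.
3. The aggregator adds $\mathcal N(0,\sigma^2I_d)$ to the total and releases the result times $2/(Mn_1)$.

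## B Proof of Lemma 1

The relation $\approx_{\epsilon,\delta}$ bounds total variation distance by $\epsilon+\delta$. Condition on $P_u$ and $\mathcal D_{-u}$, and replace $\theta$ by $\theta'=\mathcal M(\mathcal D_{-u},\varnothing)$. By (C), this changes $\mathbb E[\Phi_\Pi-\Phi_u]$ by at most $2B(\epsilon+\delta)$. The new expectation is zero, since $\theta'$ is independent of $P_u$.

For $\mathrm{Gen_s}$, replace one training record by an independent copy. By (S), the expected loss on the original record changes by at most $B(\epsilon+\delta)$, and it becomes $\mathbb E\Phi_u(\theta)$.

The last claim follows by applying (S) $j$ times and then (C). ∎

## C Proof of Theorem 1

We begin with three lemmas. The symbol $\lesssim$ hides absolute constants.

**Lemma 2 (Audit).** *Let an audit block be drawn i.i.d. from any $P$.*

1. *If $m_\ell(P)>\tau_\ell$ for some $\ell$, the block rejects with probability at least $1/2$.*
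2. *An active level $\ell$ causes rejection with probability at most*
$$4\left(\frac{m_\ell^2}{\tau_\ell^2}+\frac{m_{\ell+1}}{10r\,\tau_{\ell+1}}\right)^r.$$

*Proof.* The groups are independent, so $\mathbb EU_\ell=m_\ell^r$. Let $f_\ell'$ be an independent copy of $f_\ell$. Then $f_\ell f_\ell'$ has the law of $f_{\ell+1}$, and Minkowski's inequality gives
$$\mathbb EU_\ell^2=\mathbb E\Big[\big(1-\tfrac1b\big)Pf_\ell\,Pf_\ell'+\tfrac1bP(f_\ell f_\ell')\Big]^r\le\Big(m_\ell^2+\frac{m_{\ell+1}}b\Big)^r.$$
Markov's inequality proves part 2.

For part 1, take the largest $\ell$ with $m_\ell>\tau_\ell$. It exists and is active, because $m_\ell\le1$ and $\tau_\ell\to\infty$. Then $m_{\ell+1}\le\tau_{\ell+1}\le bm_\ell^2/(10r)$, so
$$\mathrm{Var}\,U_\ell\le(e^{1/10}-1)\,m_\ell^{2r}.$$
By Chebyshev's inequality, $\Pr[U_\ell\le m_\ell^r/2]\le4(e^{1/10}-1)<1/2$. ∎

**Lemma 3 (Adding one random sample).** *If $|S|=s\ge N$ and $m_0(S,P)\le\tau$, then for every $E\subseteq\Theta$,*
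$$\mathbb E_{z\sim P}F_{S+z}(E)\le\Big(1+\frac{4N\tau}s\Big)F_S(E)+\eta,\qquad\eta:=2^{1-r}+\delta_0.$$

*Proof.* With $q=N/(s+1)$, symmetry gives
$$F_{S+z}=(1-q)F_S+q\,\mathbb E_Xp(\cdot\mid X^z).\tag{2}$$
By the definition of the score,
$$F_S(\theta)\,(1+2\xi_\theta(z))=\mathbb E_X\min\{p(\theta\mid X^z),3p(\theta\mid X)\}.$$
Since $\mathcal A$ is $(1,\delta_0)$-DP, the minimum removes total mass at most $\delta_0$ from $p(\cdot\mid X^z)$. Therefore
$$\mathbb E_z\mathbb E_Xp(E\mid X^z)\le\sum_{\theta\in E}F_S(\theta)(1+2P\xi_\theta)+\delta_0.$$
Always $P\xi_\theta\le1$. By Markov's inequality, $P\xi_\theta\le2\tau$ outside a set of $F_S$-probability $2^{-r}$. Substitute into (2). ∎

The next lemma is the main step. The scores depend on the entire pool, so their averages on the pool need not estimate their means. We return to the hidden subsamples, for which most of the pool is fresh.

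**Lemma 4 (Scores of similar clients).** *Let $S$ have $s\ge2jN$ independent entries, each with law within total variation distance $h$ of $P$. Given $S$, let $\theta_1,\dots,\theta_j$ be i.i.d. from $F_S$. Then for $t\ge2$,*
$$\Big\|P\prod_{i=1}^j\xi_{\theta_i}\Big\|_t\ \lesssim\ h+\sqrt{t/s}+\delta_0^{1/t}+\mathbf 1\{j\ge2\}\sqrt{t/N}.$$

*Proof.* We use Hoeffding's (1963) bound: a centered sum of $v$ variables in $[-1,1]$, independent or sampled without replacement, is sub-Gaussian with variance proxy $v$. Its $L^t$ norm is then $\lesssim\sqrt{tv}$.

Generate the pairs $(X_i,\theta_i)$ independently given $S$. Put $\mathcal G=\sigma(S,\theta_1,\dots,\theta_j)$ and $Z=\prod_i\zeta_{X_i,\theta_i}$. The $X_i$ remain independent given $\mathcal G$, so
$$\mathbb E[PZ\mid\mathcal G]=P\prod_i\xi_{\theta_i}.$$

*Step 1: unused samples are fresh.* Let $O$ be the set of indices in no $X_i$, and let $\nu=\mathbb E|O|=s(1-N/s)^j\ge s/2$. Condition on the $X_i$, their samples and the $\theta_i$. This fixes the function $Z$. The samples indexed by $O$ remain independent, with their original laws. Hence
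$$\Big\|\sum_{y\in O}Z(z_y)-|O|\,PZ\Big\|_t\lesssim hs+\sqrt{ts}.$$
Revealing the $X_i$ in turn writes $|O|-\nu$ as a sum of $j$ martingale differences. Each is a centered hypergeometric variable with $N$ draws, times a factor of absolute value at most one. So $\||O|-\nu\|_t\lesssim\sqrt{tjN}\le\sqrt{ts}$, and we may replace $|O|$ by $\nu$ above.

Define
$$\chi_\theta(y)=\mathbb E[\mathbf 1\{y\notin X\}\,\zeta_{X,\theta}(z_y)\mid S,\theta]\in[-1,1].$$
Conditional expectation on $\mathcal G$ contracts $L^t$, so
$$\Big\|\nu\,P\prod_i\xi_{\theta_i}-\sum_{y=1}^s\prod_i\chi_{\theta_i}(y)\Big\|_t\lesssim hs+\sqrt{ts}.\tag{3}$$

*Step 2: a swap identity.* Let $\pi_\theta(y)=\Pr[y\in X\mid S,\theta]$. Given $y\notin X$, replacing the last index of $X$ by $y$ produces a uniform $N$-set containing $y$. Thus, whenever $F_S(\theta)>0$,
$$\mathbb E_X[\mathbf 1\{y\notin X\}\,p(\theta\mid X^{z_y})]=\Big(1-\frac Ns\Big)\frac sN\,\pi_\theta(y)F_S(\theta),$$
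$$\mathbb E_X[\mathbf 1\{y\notin X\}\,p(\theta\mid X)]=(1-\pi_\theta(y))F_S(\theta).$$
Subtracting, and accounting for the truncation at $3$ as in Lemma 3, gives
$$2\chi_\theta(y)=\frac sN\pi_\theta(y)-1-e_\theta(y),\qquad e_\theta(y)\ge0,\quad\mathbb E[e_\theta(y)\mid S]\le\delta_0.$$

*Step 3: concentration of the last subsample.* Put $a(y)=\prod_{i<j}\chi_{\theta_i}(y)\in[-1,1]$. Step 2 gives
$$\frac2s\sum_ya(y)\chi_{\theta_j}(y)=\mathbb E\Big[\frac1N\sum_{y\in X_j}a(y)-\frac1s\sum_ya(y)\ \Big|\ \mathcal G\Big]-\frac1s\sum_ya(y)e_{\theta_j}(y).$$
The index tuple $X_j$ is independent of $a$. So the first term on the right has $L^t$ norm $\lesssim\sqrt{t/N}$. It vanishes when $j=1$, since then $a\equiv1$.

The last term has absolute value at most $4$, because the other two terms are each bounded by $2$. Its mean absolute value is at most $\delta_0$, so its $L^t$ norm is at most $4\delta_0^{1/t}$. Combine these bounds with (3) and $\nu\ge s/2$. ∎

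**Small local datasets.** Suppose that $n<2Rr$. Then (1) gives $M\ge2N/\epsilon$. Run $\mathcal A$ on one sample from each of $N$ random distinct clients, using a fixed sample for an absent client. Subsampling at rate $q=N/M$ turns $(1,\delta_0)$-DP into $(\log(1+q(e-1)),q\delta_0)$-DP (Balle et al., 2018). This proves the theorem in that case.

From now on $n\ge2Rr$, and $\mathcal M$ is Algorithm 1.

**Consequences of (1).** We have $\tau=\rho^2M/(16N)$ and $b\ge n/(4Rr)$. The quantities $r$, $R$, $k$ and $1/\rho$ are polynomial in $\lambda/(\epsilon\gamma)$. For any fixed absolute constant $K_1$, taking $K$ large therefore gives
$$\tau\ge\frac{20r}b,\qquad\tau\ge K_1\Big(h+\sqrt{\frac r{s_0}}+\delta_0^{1/(2r)}\Big),\qquad\tau_1\ge K_1\sqrt{\frac rN},\qquad\rho M\ge K_1\lambda.\tag{4}$$
Indeed, up to such polynomial factors:

- The first inequality asks for $M\ge N/n$.
- The second asks for $M\ge hN$ and $M^3\ge N^2/n$. Its $\delta_0$ term is covered by $\tau\ge1/n$ and $\delta_0\le e^{-K\lambda^3}$.
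- The third asks for $M^4\ge(N/n)(N^2/n)$, which follows from the previous two.
- The fourth is covered by the constant term of (1).

Also, $s_0=n\tau N\ge20rN\ge4N\log_2n$.

**Reduction to a one-sided bound.** Fix a client or a unit. Let $Q_0$ and $Q_1$ be the output laws when its coin fails and succeeds, so that the output law is $Q=(1-\rho)Q_0+\rho Q_1$. The law $Q_0$ does not depend on its data. We will show that
$$Q_1(E)\le e^3Q_0(E)+\delta\qquad\text{for all }E\subseteq\Theta.\tag{5}$$
Since $Q_0(\bot)\ge\gamma$, we also have $Q_1(\bot)\le Q_0(\bot)/\gamma$. By the choice of $\rho$, every event then satisfies
$$e^{-\epsilon/2}Q_0(E)\le Q(E)\le e^{\epsilon/2}Q_0(E)+\delta.$$
For a client with data drawn from $P^n$, this gives (C). For a unit, comparing two values of its data through $Q_0$ gives (S).

We use two properties of the weight. If $\omega'$ arises from $\omega$ by one move, then $w(\omega)\le e\,w(\omega')$. If $\omega$ is bad, then $w(\omega)=e^{-k}\le\delta/3$.

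**Privacy of a sample.** Compare $\omega$ with the set $\omega'$ obtained by deleting the unit in question. If $\omega$ is bad, it contributes at most $\delta/3$ to $Q_1(E)$.

Otherwise $|S(\omega')|\ge s_0\ge N$. If the unit is an audit block, the pool is unchanged. If it is a training sample, (2) and Assumption 1 give $F_{S(\omega)}(E)\le eF_{S(\omega')}(E)+\delta_0$. Together with $w(\omega)\le e\,w(\omega')$, this proves (5).

**Privacy of a client's distribution.** Fix $u$, $\mathcal D_{-u}$ and an arbitrary $P$. Condition on the selected units $\omega_0$ of the other clients, and on the coins of the training samples of $u$. If $|S(\omega_0)|<s_0$, then $\omega$ is bad and contributes at most $\delta/3$. Assume otherwise.

Let $z_1,\dots,z_v$ be the selected training samples of $u$, where $v\le n/2$. Put $S_i=S(\omega_0)+z_1+\dots+z_i$. Call an index $i\in\{0,\dots,v-1\}$ *safe* if $m_0(S_i,P)\le\tau$.

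Suppose that some index is unsafe, and take the first. The audit blocks of $u$ are independent of $z_1,\dots,z_v$. By Lemma 2, each block independently is selected and rejects at that pool with probability at least $\rho/2$. So $\omega$ is bad except with probability $e^{-\rho R/2}\le\delta/3$. This case contributes at most $2\delta/3$.

For the remaining case, let
$$A_i=\mathbb E\big[\mathbf 1\{0,\dots,i-1\text{ are safe}\}\,F_{S_i}(E)\big].$$
Safety of $0,\dots,i$ is determined by $z_1,\dots,z_i$. Lemma 3 and $N\tau/s_0=1/n$ therefore give $A_{i+1}\le(1+4/n)A_i+\eta$. Hence
$$A_v\le e^2\big(F_{S_0}(E)+n\eta\big).$$
Finally, $w(\omega)\le e\,w(\omega_0)$ and $e^3n\eta\le\delta/3$. Adding the two cases and averaging over the coins proves (5).

**Accuracy.** Condition on $P_1,\dots,P_M$ satisfying Assumption 2. Note that $\rho n\ge4r$. By Chernoff bounds, except with probability
$$e^{-\rho M/8}+Me^{-\rho n/24}\le\gamma/2,$$
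at least $\rho M/2$ clients are selected, and each keeps at least $\rho n/6$ training samples. Fix such coins. They are independent of the data.

After at most $k$ moves, the clients other than any given $u$ still hold at least $(\rho M/2-k-1)\rho n/6\ge s_0$ training samples. So only an audit can make a resulting set bad.

Consider one audit of a client $u$. Its pool $S$ has at least $s_0$ independent entries, with laws within $h$ of $P_u$. Its block is independent of $S$. Apply Lemma 4 with $t=2r$ and $j=2^\ell$. By Jensen's inequality and (4),
$$\|m_\ell(S,P_u)\|_{2r}\le\tau_\ell/2\qquad\text{whenever }2^\ell\le2\log_2n.$$
This covers every active level and its successor. By Lemma 2 and Minkowski's inequality, each active level causes rejection with probability at most $4(\frac14+\frac1{40})^r\le4e^{-r}$.

There are at most $(2Mn)^{k+3}$ choices of a sequence of fewer than $k$ moves, a training sample, a block and a level. As $k\lesssim\lambda$ and $r\ge K_0\lambda^2$, none of these audits rejects, except with probability $\gamma/2$.

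Thus $w(\omega)=1$ with probability at least $1-\gamma$. In that case Algorithm 1 returns a draw from $F_{S(\omega)}$ with probability $1-\gamma$. ∎

## D Proof of Theorem 2

If $M=1$, condition (C) bounds all output laws by $eQ_0+\frac12$ for one fixed $Q_0$. This rules out accuracy for distant $\mu$. So $M\ge2$.

Draw $\mu\sim\mathcal N(0,\Lambda^2I_d)$ and let $\Lambda\to\infty$ with everything else fixed. Given any $v\ge1$ of the samples, $\mu$ is Gaussian with covariance $I_d/(v+\Lambda^{-2})$. Its conditional mean differs from the sample mean by $o(1)$ in $L^1$. A unit ball has the largest Gaussian mass when centered at the mean, so accuracy requires $Mn\gtrsim d$. This is the first term.

Let $\bar x$ be the mean of all samples and $\bar x_{-u}$ the mean without client $u$. Put
$$\Delta_u=\bar x-\bar x_{-u},\qquad\kappa^2=\frac1{(M-1)n}.$$
Then $\sum_u\Delta_u=0$. The sum $\sum_u\|\Delta_u\|^2$ is a scaled chi-squared variable with mean $\kappa^2d\lesssim1$. So there are absolute constants $\alpha,c'>0$ for which the event
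$$\mathcal E=\Big\{\|\theta-\bar x\|\le\alpha,\quad c'\kappa^2d\le\sum_u\|\Delta_u\|^2\le\alpha^2\Big\}$$
has probability at least $1/2$. On $\mathcal E$, we have $\|\theta-\bar x_{-u}\|\le2\alpha$ for all $u$. Define
$$T_u=\langle\theta-\bar x_{-u},\ \mu-\bar x_{-u}\rangle.$$

**Accuracy forces correlation.** The event $\mathcal E$ is determined by $(\mathcal D,\theta)$, and $\mathbb E[\mu\mid\mathcal D,\theta]=\bar x+o(1)$. Using $\sum_u\Delta_u=0$,
$$\sum_u\mathbb E[\mathbf 1_{\mathcal E}T_u]=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_u\langle\theta-\bar x+\Delta_u,\Delta_u\rangle\Big]+o(1)\ \ge\ \frac{c'\kappa^2d}2-o(1).$$

**Privacy limits correlation.** Let $\psi_u(\theta)=\mathbf 1\{\|\theta-\bar x_{-u}\|\le2\alpha\}\,|T_u|$, so that $\psi_u(\theta)\ge\mathbf 1_{\mathcal E}T_u$. Given $(\mu,\mathcal D_{-u})$, this is a fixed nonnegative function of $\theta$, bounded by $2\alpha\|\mu-\bar x_{-u}\|$.

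Apply (C) with $P=\mathcal N(\mu,I_d)$, and put $\theta'=\mathcal M(\mathcal D_{-u},\varnothing)$. Since $\mathbb E\|\mu-\bar x_{-u}\|\le\kappa\sqrt d$,
$$\mathbb E\psi_u(\theta)\le e\,\mathbb E\psi_u(\theta')+2\alpha\delta\kappa\sqrt d.$$
Given $\mathcal D_{-u}$, the output $\theta'$ is independent of $\mu$. Hence $\mathbb E\psi_u(\theta')\le2\alpha\kappa+o(1)$.

Summing over $u$ and letting $\Lambda\to\infty$ gives $\kappa^2d\lesssim M\kappa$. Therefore $M^3n\gtrsim d^2$. ∎

## E Proof of Theorem 3

Here $m_0=\|Pg\|/C$ and $m_1=\|P\,gg^\top\|_F/C^2$. For independent $z,z'\sim P$ and every $j\ge2$,
$$\big|\mathbb E\big(\langle g(z),g(z')\rangle/C^2\big)^j\big|\le m_1^2.\tag{6}$$
In particular, $m_\ell\le m_1$ for $\ell\ge1$. The audits need only pairwise inner products and repeated squaring, so they take polynomial time.

**Privacy of a sample.** Changing a training sample moves the submitted sum by at most $2C$. Since $n\tau\ge1$, we have $\sigma\ge2C\sqrt{2\log(1.25/\delta)}/\epsilon$, which is the standard Gaussian mechanism calibration.

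Changing an audit sample changes $J$ by at most one. The submission probability changes by a factor of at most $e^\epsilon$. So does its complement, which is at least $1/2$.

**Privacy of a client's distribution.** The audit is independent of the training samples. The output law is therefore a mixture of the law without the client and the law with its sum added.

Suppose first that $m_0>\tau_0$ or $m_1>\tau_1$. By Lemma 2 and Hoeffding's inequality, $J\ge3R/8$ except with probability $e^{-R/32}$. The second component then has weight at most $e^{-R/32}+e^{-\epsilon R/8}\le\delta$, and (C) follows.

Now suppose that $m_0\le\tau_0$ and $m_1\le\tau_1$. For $z\sim P$, the density of $g(z)+\sigma W$ relative to $\sigma W$, evaluated at $\sigma W$, is $1+\varphi(W)$, where
$$\varphi(W)=\mathbb E_z\exp\Big(\frac{\langle g(z),W\rangle}\sigma-\frac{\|g(z)\|^2}{2\sigma^2}\Big)-1.$$
The function $\varphi$ has mean zero. Its Hermite component of degree $j\ge1$ satisfies
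$$\|\varphi_j\|_2^2=\frac{\mathbb E\langle g(z),g(z')\rangle^j}{j!\,\sigma^{2j}}.$$
Gaussian hypercontractivity (Nelson, 1973) states that $\|\varphi\|_t^2\le\sum_j(t-1)^j\|\varphi_j\|_2^2$. Put $x=tC^2/\sigma^2=(\epsilon/(4n\tau))^2\le1$. By (6) and $\tau_1=b\tau^2/20$,
$$\|\varphi\|_t^2\le x\tau^2+x^2\tau_1^2\le\Big(\frac\epsilon{2n}\Big)^2.$$
It follows that $\mathbb E(|\varphi|-\epsilon/n)_+\le2^{-t}$. So adding one sample changes the probability of any event by a factor in $[1-\epsilon/n,1+\epsilon/n]$, up to an additive $2^{-t}$.

This comparison survives adding any independent vector to both sides. Applying it $n_1\le n/2$ times gives (C), because $e\,n2^{-t}\le\delta$.

**Accuracy.** Under the stated bounds, $m_0\le\tau_0/K_0$, and $m_\ell\le20\tau_1/K_0^2$ for $\ell\ge1$. The thresholds at least double at each level. Summing part 2 of Lemma 2 over the levels shows that a block rejects with probability at most $1/8$.

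Hence all clients have $J\le R/4$, except with probability $Me^{-R/32}\le\delta$. This event is independent of the training samples, and on it each client submits with probability exactly $1/2$. The estimate is then unbiased.

Sampling contributes $O((G^2+C^2/n)/M)$ to the mean squared error, and the noise contributes $4d\sigma^2/(Mn_1)^2$. Substituting $\sigma$, $\tau$ and $b=\tilde\Omega(\epsilon n)$ gives the stated bound. ∎
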